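# Limits of Distributed Traffic Signal Control without the Saturation Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpressure signal control maximizes network throughput from local information, provided that every green movement always has vehicles to carry. We determine what remains of this guarantee when links may be empty. We use the model of Wongpiromsarn et al., in which the phase and the traffic state decide where vehicles go and the movements of a phase cannot be stopped separately. Our networks have $N$ links, unit flow rates, junctions of bounded size, metered entries and independent fair binary traffic states. In the worst case, the best local controller attains a fraction $2^{-\Theta(N)}$ of the maximum throughput. If junctions share everything except their current traffic states, the fraction is $\Theta(1/N)$. Both worst-case examples contain junctions without an all-red phase. When every junction has one, distributed control can still be suboptimal, and it is undecidable whether the maximum throughput exceeds a given integer.

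## I. Introduction

A signal controller for a large road network must make most of its decisions locally, so it is important to know how much throughput locality costs. Wongpiromsarn, Uthaicharoenpong, Wang, Frazzoli and Wang [1] gave conditions under which it costs nothing. Adapting backpressure routing [2], [3], they described the capacity region by linear constraints. They also stabilized its interior with a controller in which each junction observes only its adjacent queues and its own traffic state.

A signal, unlike a router, activates a whole phase and cannot adjust the flows within it. The analysis in [1, Sec. V] handles this with a *saturation assumption*: every link always holds enough vehicles to use each green movement fully. When movements can be stopped one by one, the assumption is unnecessary [2], [3]. Otherwise, the effect of a phase depends on which links are occupied, and that is decided by other junctions.

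Later work admits empty links in a different model. In [4], [5], [6], vehicles turn in prescribed proportions, so the flow required of each movement does not depend on the control. Gregoire et al. [7] apply the link pressures of [1] in that model. However, their drift inequality again requires saturation, and their simulations show a loss of capacity. Bramson, D'Auria and Walton [8] prove that MaxWeight can be unstable in multihop networks. Both negative findings concern particular algorithms and leave room for better distributed ones.

The closest limits that apply to all controllers come from wireless networks. There, delayed state information reduces the capacity region [9], and membership in the region is NP-hard to decide [10]. Both effects arise from interference between transmitters, whereas junctions may choose their phases freely. In queueing theory, optimal control of closed multiclass networks is EXP-complete [11], and the stability of a *given* priority policy is undecidable [12].

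This paper asks how far the results of [1] extend when saturation is removed. Under assumptions A1–A4 of Section III, we prove the following.

- With the information used in [1], the worst-case fraction of the maximum throughput is $2^{-\Theta(N)}$, even with unlimited memory and full knowledge of the network and the arrival rates (Theorem 1). Up to the constant in the exponent, no such controller has a better guarantee than choosing phases at random.
- If each junction also knows all queue lengths and the entire past, the worst-case fraction is $\Theta(1/N)$ (Theorem 2).
- Giving every junction an all-red phase does not restore optimality (Theorem 3). For such networks, comparing the maximum throughput with an integer is undecidable, and approximating it within some constant factor is NP-hard (Theorem 4). This holds without traffic states and with trips that cross at most four junctions.

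To our knowledge, these are the first limits in the model of [1] that hold for every controller. They use the fact that in this model the signals can influence routes, and they do not apply to prescribed turning proportions.

Section II collects the results that we use, and Section III states the problem. Section IV gives two controllers with guarantees on every network. Section V shows that these guarantees are essentially best possible. Section VI treats networks with all-red phases, and Section VII concludes.

## II. Preliminaries

Consider queues $Q_1,\dots,Q_N$ that start empty and evolve in slots $t=0,1,\dots$. We use the stability notion of [1], taken in expectation as in [3].

**Definition 1.** The network is *stable* if, for each $a$,
$$\lim_{V\to\infty}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr\{Q_a(t)>V\}=0 .$$

**Lemma 1.** Suppose that each queue loses at most one vehicle per slot and that at most $N$ vehicles enter the network per slot. If the network is stable, then $\mathbb E\{Q_a(T)\}/T\to0$ for each $a$.

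*Proof.* Fix $\delta\in(0,1)$ and $V$. For large $T$, the event $Q_a(T)\ge\delta T$ forces $Q_a>V$ in at least $\delta T/2$ slots of $[T,2T)$. Hence
$$\Pr\{Q_a(T)\ge\delta T\}\le\frac4\delta\cdot\frac1{2T}\sum_{t<2T}\Pr\{Q_a(t)>V\}.$$
Letting $T\to\infty$ and then $V\to\infty$ shows that $Q_a(T)/T\to0$ in probability. The claim follows because $Q_a(T)/T\le N$. ∎

We use three standard sufficient conditions for stability.

**Proposition 1.** The following systems are stable.

(a) A Markov chain of queue lengths for which some nonnegative function has drift at most $-\epsilon<0$ in every nonempty state and finite drift in the empty state (Foster's criterion).

(b) A work-conserving single server whose jobs take at least one slot each and whose incoming work is i.i.d. from slot to slot with mean less than 1.

(c) A queue with Bernoulli arrivals and independent service opportunities, periodic or i.i.d., of a higher rate.

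Our reductions start from two known results. A *two-counter machine* has finitely many states. Each non-halting state has either one transition, which increments a counter, or two transitions for the same counter. Of these two, one requires the counter to be positive and decrements it, and the other requires it to be zero.

**Proposition 2** ([13]). It is undecidable whether a two-counter machine halts when started with zero counters.

**Proposition 3** ([14]). For some $\gamma>0$, it is NP-hard to estimate the size of a maximum cut of a 3-regular graph within relative error $\gamma$.

## III. The Signal Control Problem without Saturation

A road network has $N$ links, each of which is an incoming link of exactly one junction. The symbol $*$ denotes the outside of the network. Junction $\mathcal J_i$ has a set $\mathcal P_i$ of phases and a traffic state $z_i(t)$.

A phase $p$ and a state $z$ assign to each incoming link $a$ a destination $\sigma_a(p,z)$, which is a link or $*$. The value $\sigma_a(p,z)=a$ means that link $a$ is stopped. In the notation of [1], the rate $\xi_i(p,a,b,z)$ equals 1 if $b=\sigma_a(p,z)\ne a$, and 0 otherwise. A phase is *all-red* if it stops every incoming link in every state.

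A green movement carries a vehicle exactly when one is present. Let $\sigma_a(t)$ be the destination of link $a$ in slot $t$, and let $A_a(t)$ be the number of exogenous arrivals. Then
$$Q_a(t+1)=\big(Q_a(t)-1\big)^++\#\{b:\ \sigma_b(t)=a,\ Q_b(t)>0\}+A_a(t).\tag{1}$$
For fixed phases and states, the right side is nondecreasing in the queues and the arrivals. We call this property *monotonicity*.

Every network in this paper satisfies the following assumptions.

- **A1.** Each junction has at most five phases and ten incoming links.
- **A2.** The states $z_i(t)\in\{0,1\}$ are fair coins, independent over junctions and slots. We call 1 heads and 0 tails. A junction may ignore its coin.
- **A3.** Vehicles arrive only on *entry links*, as Bernoulli processes of rates $\lambda_a$ that are independent of each other and of the coins. An entry link receives no vehicles from other links. It is the only incoming link of a junction, its *meter*, which has a red phase and a green phase leading to a fixed link.
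- **A4.** From every link, some sequence of phases and states leads to $*$.

All controllers may depend on the network and on $\boldsymbol\lambda$. They may use unlimited memory and a common random seed that is independent of the arrivals and coins. We distinguish three classes by what $\mathcal J_i$ knows when it selects its phase for slot $t$.

**Definition 2.** A controller is

- *local* if $\mathcal J_i$ knows the values up to time $t$ of $z_i$ and of the queues on its incoming and outgoing links;
- *networked* if $\mathcal J_i$ knows $z_i(t)$, the whole vector $\mathbf Q(t)$, and everything that happened in the network before slot $t$;
- *central* if $\mathcal J_i$ knows, in addition, the current states of all junctions.

The algorithm of [1] is local. The networked class is a one-step delayed sharing pattern in the sense of [15]. It contains every message-passing scheme whose messages take at least one slot.

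For each class, the *maximum throughput* is the supremum of $\sum_a\lambda_a$ over the rate vectors that some controller in the class stabilizes. We denote these values by
$$\theta_{\rm loc}\le\theta_{\rm net}\le\theta_{\rm cen}\le N .$$

**Problem.** How small can $\theta_{\rm loc}/\theta_{\rm cen}$ and $\theta_{\rm net}/\theta_{\rm cen}$ be, and can the maximum throughput be computed from the network?

## IV. Two Basic Controllers

The first controller observes nothing.

**Lemma 2.** If each junction selects a uniformly random phase in each slot, the network is stable whenever $\sum_a\lambda_a<N^{-1}10^{-N}$.

*Proof.* Let $h_a$ be the mean time that a lone vehicle on link $a$ needs to leave the network, and let $h_*=0$. By A1 and A2, each possible move has probability at least $1/10$. By A4, the vehicle therefore leaves within $N$ slots with probability at least $10^{-N}$, wherever it starts. Thus $h_a\le N10^N$.

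Since $h_a=1+\mathbb E\{h_{\sigma_a(t)}\}$, equation (1) shows that $\sum_ah_aQ_a$ has drift
$$\sum_a\lambda_ah_a-\#\{a:Q_a>0\}.$$
The first term is less than 1, so Proposition 1(a) applies. ∎

The second controller admits one vehicle at a time. Let $\tau_a$ be the minimum mean time in which a lone vehicle can be guided from $a$ to $*$, with $\tau_*=0$. This is a stochastic shortest path problem with unit costs, and $\tau_a\le h_a<\infty$. By [16],
$$\tau_a=1+\mathbb E_z\Big\{\min_p\tau_{\sigma_a(p,z)}\Big\},\tag{2}$$
and always selecting a minimizing phase attains $\tau_a$.

**Lemma 3.** A networked controller stabilizes every $\boldsymbol\lambda$ with $\sum_a\lambda_a\tau_a<1$. No central controller stabilizes a vector $\boldsymbol\lambda$ with $\sum_a\lambda_a\tau_a>N$.

*Proof.* Release one waiting vehicle whenever all non-entry links are empty, and guide it by the minimizing phases in (2). These depend only on the position of the vehicle and the coin of the junction at which it waits, so the controller is networked. The network acts as a single server with load $\sum_a\lambda_a\tau_a$, and Proposition 1(b) applies.

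Now take any central controller and let $H=\sum_a\tau_aQ_a$. In one slot, a nonempty link $a$ lowers $H$ by at most $\tau_a-\min_p\tau_{\sigma_a(p,z)}$. The current coins are independent of $\mathbf Q(t)$, so by (2) this bound has conditional mean 1. Hence
$$\mathbb E\{H(T)\}\ge T\Big(\sum_a\lambda_a\tau_a-N\Big),$$
and the second claim follows from Lemma 1. ∎

## V. Performance Limits of Distributed Controllers

Both examples in this section send misdirected vehicles to an exit of very low capacity. It is a random version of the combination lock of [17].

A *lock of depth $m$* has links $u_1,\dots,u_m$ and $v_1,\dots,v_{m-1}$. Vehicles enter it on $u_1$ and leave it for an output denoted by $u_{m+1}$. We set $v_0=u_1$. The $j$th junction of the lock has a single phase. It sends $u_j$ to $u_{j+1}$ on heads and to $v_{j-1}$ on tails. For $j<m$, it also sends $v_j$ to $v_{j-1}$ in both states.

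**Lemma 4.** A lock of depth $m$ has the following properties.

(a) The mean number of vehicles that leave it in the first $T$ slots is at most $2^{-m}T$.

(b) A lone vehicle on $u_1$ leaves it in mean time at most $2m2^m$.

(c) For each integer $g\in[2m,2^{m-1}]$, this time equals $g$ with probability at least $2^{-2m-1}$.

*Proof.* (a) The mean number of vehicles entering $u_{j+1}$ is half the mean number of slots in which $u_j$ is nonempty. For $j=1$ there are at most $T$ such slots. For $j\ge2$ each such slot removes a vehicle from $u_j$, so there are at most as many of them as vehicles entering $u_j$. The bound follows by induction.

(b) Each attempt from $u_1$ succeeds with probability $2^{-m}$. Within $2m$ slots it either succeeds or returns to $u_1$.

(c) Leaving in a given slot requires the last $m$ coins met by the vehicle to be heads. The vehicle is therefore still inside after $g-2m$ slots with probability at least $1-g2^{-m}\ge1/2$. From any link of the lock, $m$ tails bring it to $u_1$ and keep it there. A further $m$ heads then take it out at time exactly $g$. ∎

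By Lemmas 1 and 4(a), a stable network can commit vehicles to a lock of depth $m$ at a mean rate of at most $2^{-m}$.

### A. Local controllers

In the first example, a vehicle is occasionally delayed for a very long time, and the meter cannot tell when this has happened.

**Theorem 1.** Every network satisfying A1–A4 has $\theta_{\rm loc}\ge N^{-2}10^{-N}\theta_{\rm cen}$. For each $n\ge2$ there is such a network, with $N=12n+6$ links, one entry and at most two phases per junction, in which
$$\theta_{\rm loc}\le(4n+1)2^{-n},\qquad \theta_{\rm cen}\ge\theta_{\rm net}\ge\frac1{3n+3}.$$

*Proof.* The first claim follows from Lemma 2 and $\theta_{\rm cen}\le N$.

*The network.* The meter feeds a *sorter* with links $s_1,\dots,s_n$ and $c_2,\dots,c_{n+1}$, starting at $s_1$. The $j$th junction of the sorter, $1\le j\le n$, has a single phase. It sends $s_j$ to $s_{j+1}$ on heads and to $c_{j+1}$ on tails. For $j\ge2$, it also sends $c_j$ to $c_{j+1}$. Here $s_{n+1}$ denotes the first link of a lock of depth $n$, whose output is a link $b$.

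Links $b$ and $c=c_{n+1}$ meet at a *crossing* with two phases, each of which serves one of them and stops the other. The served link is sent to $*$ on heads. On tails it is *diverted* into a lock of depth $4n+3$, whose output is $*$. The number of links is
$$1+2n+(2n-1)+1+(8n+5)=12n+6 .$$

*Networked control.* A lone vehicle spends one slot at the meter and $n$ slots in the sorter. It enters the first lock with probability $2^{-n}$. The crossing serves it on heads and serves the empty link on tails, which takes two slots on average. By Lemma 4(b), the mean total time is at most $1+n+2n+2$. Lemma 3 gives the bound on $\theta_{\rm net}$.

*Local control.* Link $s_1$ is emptied in every slot, whatever the coin shows. Under a local controller, the releases at the meter are thus functions of the arrivals, the seed and the meter's own coins. They are independent of all other coins, and we condition on them.

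Call a release in slot $t'$ *crowded* if there is a release in a slot $t$ with $2n\le t'-t\le2^{n-1}$. For such a pair, consider three events.

1. The vehicle released in slot $t$, if it were alone, would enter the first lock and take exactly $t'-t$ slots to leave it.
2. The vehicle released in slot $t'$, if it were alone, would reach $c$.
3. The coin of the crossing shows tails in slot $t'+n+1$.

These events depend on disjoint sets of coins. By Lemma 4(c), they all occur with probability at least
$$2^{-n}2^{-2n-1}\cdot\tfrac12\cdot\tfrac12=2^{-3n-3}.$$

The sorter and the first lock involve no decisions. By monotonicity, every move that a lone vehicle would make there is made by some vehicle in the actual network. Events 1 and 2 therefore imply that $b$ and $c$ are both nonempty at time $t'+n+1$. Event 3 then causes a diversion in that slot under either phase.

In a block of $2^{n-1}$ consecutive slots, every release at least $2n$ slots after the first release of the block is crowded. Hence at most $2n$ releases per block are not crowded. Let $R(T)$ and $D(T)$ count the releases and the diversions in the first $T$ slots. We obtain
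$$\mathbb E\{D(T+n+1)\}\ge2^{-3n-3}\Big(\mathbb E\{R(T)\}-2n\big\lceil T/2^{n-1}\big\rceil\Big).$$
If the network is stable at rate $\lambda$, then $\mathbb E\{R(T)\}/T\to\lambda$ and $\limsup\mathbb E\{D(T)\}/T\le2^{-4n-3}$. It follows that $\lambda\le4n2^{-n}+2^{-n}$. ∎

This example has only two signals that make decisions, a meter and an ordinary two-phase crossing. They decide only which link moves, and the coins decide where the vehicle goes.

### B. Networked controllers

The next example is a two-way street on which vehicles travel out and back. Two vehicles can pass each other only if two different junctions agree within a single slot.

**Theorem 2.** Every network satisfying A1–A4 has $\theta_{\rm net}\ge\theta_{\rm cen}/N$. For each $n\ge5$ there is such a network, with $N=7n+2$ links, one entry and at most four phases per junction, in which
$$\theta_{\rm cen}=1,\qquad\theta_{\rm net}\le\frac1n+\frac5{2^n}\le\frac{15}N .$$

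*Proof.* The first claim follows from Lemma 3.

*The network.* The street has junctions $\mathcal J_0,\dots,\mathcal J_{n+1}$. For $1\le j\le n$, junction $\mathcal J_j$ has two eastbound incoming links $e_j^0,e_j^1$ and two westbound incoming links $w_j^0,w_j^1$. We call the superscript the *lane*, and we write $e_j$ and $w_j$ for these pairs of links.

- The meter feeds a single link $e_0$. Junction $\mathcal J_0$ has one phase and sends $e_0$ to $e_1^{z_0}$.
- For $1\le j\le n$, the phases of $\mathcal J_j$ are the pairs $(x,y)\in\{0,1\}^2$. Phase $(x,y)$ sends $e_j^x$ to $e_{j+1}^{z_j}$ and $w_j^x$ to $w_{j-1}^y$. It *diverts* both $e_j^{1-x}$ and $w_j^{1-x}$ to a link $d_j$.
- Both $w_0^0$ and $w_0^1$ stand for $*$. Both $e_{n+1}^0$ and $e_{n+1}^1$ stand for a single turning link $w_{n+1}$, which phase $y\in\{0,1\}$ of $\mathcal J_{n+1}$ sends to $w_n^y$.

Single-phase junctions join $d_1,\dots,d_n$ into a road that ends in a lock of depth $n$ with output $*$. The number of links is $3+4n+n+(2n-1)=7n+2$.

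Vehicles on the street never wait. Unless it is diverted, a vehicle released in slot $t$ is on $e_j$ at time $t+1+j$ and on $w_j$ at time $t+2n+3-j$. In particular, each $e_j$ and each $w_j$ holds at most one vehicle.

*Central control.* Keep the meter green, and for $1\le j\le n$ choose
$$y_{j+1}(t)=x_j(t+1)=z_{j-1}(t).$$
Every vehicle then reaches $\mathcal J_j$ in the lane that $\mathcal J_j$ accepts. No vehicle is diverted, so $\theta_{\rm cen}=1$.

*Networked control.* An *encounter* in slot $s$ is a pair of vehicles that are on $e_{j-1}$ and $w_{j+1}$ at time $s$, for some $1\le j\le n$. Whether it occurs is determined before the coins of slot $s$ are tossed. The choice $y_{j+1}(s)$ is made without knowledge of $z_{j-1}(s)$. Given the past, these two bits therefore differ with probability $1/2$.

When they differ, one of the two vehicles is diverted in slot $s$ or $s+1$. Indeed, if both survive slot $s$, they reach $\mathcal J_j$ in different lanes. A vehicle takes part in at most one encounter per slot, so each diversion is counted at most twice in this way. Let $R(T)$, $D(T)$ and $X(T)$ count the releases, diversions and encounters in the first $T$ slots. Then
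$$\mathbb E\{X(T)\}\le4\,\mathbb E\{D(T+1)\}.\tag{3}$$

Suppose that vehicles released in slots $t$ and $t+2k$, with $1\le k\le n$, are never diverted. They form an encounter in slot $t+n+1+k$, with $j=n+1-k$. Now consider the undiverted vehicles released in a block of $2n$ slots. Each of them, except the first of each parity of release time, is the later vehicle of an encounter. With $T'=T+2n+2$, this gives
$$R(T)\le D(T')+X(T')+2\lceil T/(2n)\rceil .\tag{4}$$
Stability limits the mean diversion rate to $2^{-n}$. Taking expectations in (4) and using (3), we get $\lambda\le5\cdot2^{-n}+1/n$. For $n\ge5$, this is at most $2/n\le15/N$. ∎

## VI. Networks with All-Red Phases

The preceding examples contain junctions that cannot stop all their traffic. We now give every junction an all-red phase. We first describe abstract circuits and realize them as road networks, so that every error in a circuit costs throughput. Charging a simulation for its errors is a familiar device in undecidability proofs for weighted automata [18].

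### A. Circuits

A *circuit* consists of $\nu$ nodes and $\omega$ directed wires that hold tokens. Each node meets at most three wires and has at most four *actions*. An action specifies

- whether to *put* a token on each outgoing wire;
- whether to *take* from, *flush* or leave alone each incoming wire;
- a *bonus* in $\{0,1\}$, which may depend on the coin of the node.

In each slot of a *run*, every node either performs an action or *rests*, which means doing nothing. A take or a flush removes one token if the wire is nonempty at the start of the slot. A put adds one token at the end of the slot, but it is allowed to fail.

A *fault* is a failed put, a take from an empty wire, or a flush of a nonempty wire. The *score* of the first $T$ slots is
$$S(T)=\#\text{bonuses}-\#\text{faults}-3\,\#\text{rests}.$$

To build the road network, we turn each node into a junction with one phase per action and an all-red phase for resting. Each wire is realized in two copies. A copy consists of a feeder link $f$, a wire link $w$ and a side link $s$. A put sends $f$ to $w$, a take sends $w$ to $*$, and a flush sends $w$ to $s$. A separate red/green junction sends $s$ to $*$.

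Each node also has four through links. An action with bonus $\beta$ and a total of $k$ puts and takes sends the first $3+\beta-k$ of them to $*$. All links that an action does not serve are stopped. Finally, every feeder, side and through link is supplied by its own metered entry.

This network satisfies A1–A4. Every junction has an all-red phase, and no trip crosses more than four junctions. We set $\theta_0=3\nu+2\omega$.

Under any controller, the two copies of the wire links perform two runs of the circuit with the same actions. A put fails when its feeder is empty. Let $S_1$ and $S_2$ be the scores of these runs.

**Lemma 5.** (a) If a controller stabilizes $\boldsymbol\lambda$, then
$$\sum_a\lambda_a\le\theta_0+\limsup_{T\to\infty}\frac{\mathbb E\{S_1(T)+S_2(T)\}}{2T}.$$

(b) Suppose that the bonuses do not depend on the coins. If some periodic run, with any initial tokens, has no faults or rests and earns bonuses at rate $\rho$, then $\theta_{\rm loc}\ge\theta_0+\rho$.

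*Proof.* (a) We count the vehicles that reach $*$ in $T$ slots. Let $Y$ be the number that do so from a given wire link. Then
$$Y=\#\text{takes}-\#\text{failed takes},$$
$$Y\le\#\text{puts}-\#\text{failed puts}-\#\text{flushed vehicles}.$$
Averaging gives $Y\le\frac12(\#\text{puts}+\#\text{takes}-\#\text{faults})$.

Summing over both copies of all wires gives at most $\sum k-\frac12(F_1+F_2)$. Here the sum is over all actions performed, and $F_1,F_2$ count the faults of the two runs. The through links contribute at most $\sum(3+\beta-k)$, and the side links contribute at most $2\omega T$. The number of actions is $\nu T-\#\text{rests}$, so the total is at most $\theta_0T+\frac12(S_1+S_2)$. The claim follows from Lemma 1.

(b) Use the periodic actions as a fixed-time plan, and keep the meters and the side links green. By monotonicity, each wire link holds at most as many vehicles as its wire holds tokens in the periodic run. The wire queues are therefore bounded, and no vehicle is ever flushed.

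By Proposition 1(c), each feeder, side and through link supports any arrival rate below its frequency of green. In the periodic run, each wire has as many takes as puts per period. The frequencies of the feeders thus add up to the total rate of puts and takes. Adding the through and side links gives $\theta_0+\rho$. ∎

A *signal wire* is a wire that every action of its head node either takes from or flushes. In our circuits, each node has at most two incoming signal wires.

The tail *writes* 1 when it attempts a put, and writes 0 otherwise, including before slot 0. The head *reads* 1 when it takes and 0 when it flushes. A *misread* is a reading that differs from the bit written in the previous slot. An *error* is a misread, a rest, or a fault on a wire that is not a signal wire.

**Lemma 6.** In a run that starts with empty wires, $S(T)\le\#\text{bonuses}-\#\text{errors}$.

*Proof.* Fix a signal wire. If a written 1 is read as 0, then either the put failed or the flush found a token. If a written 0 is read as 1, then either the take failed or it removed a leftover token. The faults charged in this way are distinct.

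Let $o(t)$ be the number of tokens at time $t$, excluding any token added in slot $t-1$. This number rises only when the head rests, and then by at most one. It falls by one whenever a take succeeds after a written 0. Hence the number of misreads on the wire is at most its number of faults plus the number of rests of its head.

Summing over the signal wires gives
$$\#\text{misreads}\le\#\text{faults on signal wires}+2\,\#\text{rests}.$$
The claim now follows from the definition of the score. ∎

### B. Consequences

**Theorem 3.** There is a network satisfying A1–A4, with an all-red phase at every junction, in which $\theta_{\rm net}\le\frac{27}{28}\theta_{\rm cen}$.

*Proof.* Take three nodes $A,B,C$, with signal wires from $A$ and from $B$ to $C$. Then $\theta_0=13$. Each of $A$ and $B$ may write either bit, and $A$ earns a bonus when its action writes its current coin. Node $C$ has two actions, which read $(0,0)$ and $(1,1)$.

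A central controller lets both $A$ and $B$ write the coin of $A$, and lets $C$ read it in the next slot. When all puts succeed, this run has no faults and earns one bonus per slot. The proof of Lemma 5(b) applies with i.i.d. service opportunities in place of periodic ones, so $\theta_{\rm cen}\ge14$.

Under a networked controller, the bit of $B$ differs from the coin of $A$ with probability $1/2$ in each slot. In that event, either $A$ earns no bonus, or the two written bits differ and $C$ makes an error in the next slot. By Lemma 6, both scores have mean at most $T/2+1$. Lemma 5(a) gives $\theta_{\rm net}\le13.5$. ∎

Finally, we show that the linear description of the capacity region in [1] has no computable counterpart without saturation.

**Theorem 4.** Consider networks satisfying A1–A4 in which every junction has an all-red phase, no destination depends on a traffic state, and no trip crosses more than four junctions. Let $\theta$ be any one of $\theta_{\rm loc}$, $\theta_{\rm net}$ and $\theta_{\rm cen}$.

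(a) Given such a network and an integer $K$, it is undecidable whether $\theta>K$.

(b) For some constant $\delta>0$, it is NP-hard to estimate $\theta$ within relative error $\delta$.

*Proof.* (a) Take a two-counter machine. Add a *bonus transition* from its halting state to a new routine, which decrements each counter until it is zero and then enters the initial state. The bonus transition does not touch the counters. We build a circuit in which the controller proposes one transition per slot and the other nodes check the proposal.

*Inputs.* There is one input node for each transition. It has two outgoing signal wires and two actions, which write the same bit on both. The only bonus in the circuit is earned when the node of the bonus transition writes 1. Let $x(t)$ be the vector of bits written in slot $t$. One wire of each input node leads to a relay node, which writes the bit that it reads. Without errors, the input and relay nodes thus write $x(t)$ and $x(t-1)$ in slot $t$.

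*Logic.* Consider seven Boolean functions of $(x(t-1),x(t))$. The first is 0 exactly when both vectors are unit vectors and the transition $x(t-1)$ ends in the state where $x(t)$ starts. The other six indicate, for each counter, whether $x(t)$ is a single transition that increments it, decrements it, or tests it for zero.

Compute these functions with AND and OR nodes that have one outgoing wire, and with NOT and copy nodes that have at most two. All these wires are signal wires. Each node has one action for each possible reading and writes the corresponding value. By inserting copy nodes, arrange the nodes in layers so that these wires join consecutive layers. The inputs and relays form layer 0, and all seven results are read in a final layer $L$.

*Checks.* In layer $L$, the first result goes to a node whose only action reads 0. Each counter is represented by a wire between two further nodes of layer $L$. Its tail reads the increment bit and puts a token exactly when it reads 1. Its head reads the decrement and zero-test bits and has three actions. It takes from the counter wire on $(1,0)$, flushes it on $(0,1)$, and leaves it alone on $(0,0)$. Every node meets at most three wires, as required.

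For $t\ge1$, let *step $t$* consist of what the non-input nodes of each layer $\ell$ do in slot $t+\ell$. No error belongs to two steps.

Suppose that step $t$ has no error. By induction on the layers, the seven results are read correctly. Thus $x(t-1)$ and $x(t)$ are consecutive transitions. The counter wires have no faults in this step. Their token counts therefore satisfy the condition of $x(t)$ and change as $x(t)$ prescribes.

If the machine halts, the extended machine has a periodic computation that contains the bonus transition. Proposing this computation and reading every bit correctly gives a periodic run with no faults or rests and with a positive bonus rate. By Lemma 5(b), $\theta_{\rm loc}>\theta_0$.

Now suppose that the machine does not halt, and consider consecutive bonuses in slots $t<t'$ of any run. Assume that steps $t+1,\dots,t'$ have no error. Then $x(t)$ and $x(t')$ are both the bonus transition, and $x(t+1),\dots,x(t')$ is a true computation that starts in the clearing routine. Whatever the counters held, this computation can reach the initial state only with zero counters, and so it never reaches the halting state. This contradicts the fact that $x(t')$ starts in the halting state.

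Each pair of consecutive bonuses therefore has an error of its own. Lemma 6 bounds both scores by 1, and Lemma 5(a) gives $\theta_{\rm cen}\le\theta_0$. With $K=\theta_0$, the claim follows from Proposition 2.

(b) Take a 3-regular graph with $m$ edges and maximum cut size $\mu$. Each vertex becomes a node that writes one freely chosen bit on three signal wires. Each edge becomes a node that reads the bits of its two endpoints and earns a bonus when its readings differ. Then $\nu=5m/3$ and $\omega=2m$, so $\theta_0=9m$.

Writing a maximum cut in every slot gives $\theta_{\rm loc}\ge9m+\mu$ by Lemma 5(b). In any run, an edge node that earns a bonus either misreads or belongs to the cut written in the previous slot. Lemma 6 then gives $S(T)\le\mu T$, so $\theta_{\rm cen}\le9m+\mu$.

Hence $\theta=9m+\mu$. Since $\mu\ge m/2$, we have $\theta\le19\mu$. An estimate of $\theta$ with relative error $\gamma/19$ thus yields an estimate of $\mu$ with relative error $\gamma$, and Proposition 3 applies. ∎

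## VII. Conclusions and Future Work

We studied the signal control model of [1] with links that may be empty. Under A1–A4, local controllers can guarantee only a fraction $2^{-\Theta(N)}$ of the maximum throughput, and networked controllers only a fraction $\Theta(1/N)$. Random phases and one-at-a-time admission attain these orders. Even with an all-red phase at every junction, distributed control can be suboptimal, and no algorithm can produce, for every network, a rational linear program whose value is the maximum throughput. Neither conclusion of [1] can therefore be extended to unsaturated traffic without a further assumption, such as separately controllable movements or prescribed turning proportions.

Two questions remain open. We do not know whether $\theta_{\rm loc}/\theta_{\rm cen}$ is bounded below by a constant when every junction has an all-red phase. Theorem 4 also leaves open whether some algorithm, however slow, approximates the maximum throughput to any prescribed accuracy.

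## References

[1] T. Wongpiromsarn, T. Uthaicharoenpong, Y. Wang, E. Frazzoli and D. Wang, "Distributed traffic signal control for maximum network throughput," in *Proc. IEEE ITSC*, 2012. arXiv:1205.5938.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[3] M. J. Neely, E. Modiano and C. E. Rohrs, "Dynamic power allocation and routing for time-varying wireless networks," *IEEE J. Selected Areas in Communications*, vol. 23, 2005.

[4] P. Varaiya, "Max pressure control of a network of signalized intersections," *Transportation Research Part C*, vol. 36, 2013.

[5] T. Le, P. Kovács, N. Walton, H. L. Vu, L. L. H. Andrew and S. P. Hoogendoorn, "Decentralized signal control for urban road networks," arXiv:1310.0491.

[6] G. Nilsson and G. Como, "Generalized proportional allocation policies for robust control of dynamical flow networks," *IEEE Trans. Automatic Control*, vol. 67, 2022.

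[7] J. Gregoire, E. Frazzoli, A. de La Fortelle and T. Wongpiromsarn, "Back-pressure traffic signal control with unknown routing rates," arXiv:1401.3357.

[8] M. Bramson, B. D'Auria and N. Walton, "Stability and instability of the MaxWeight policy," arXiv:1909.10825.

[9] L. Ying and S. Shakkottai, "On throughput optimality with delayed network-state information," *IEEE Trans. Information Theory*, vol. 57, 2011.

[10] E. Arikan, "Some complexity results about packet radio networks," *IEEE Trans. Information Theory*, vol. 30, 1984.

[11] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Mathematics of Operations Research*, vol. 24, 1999.

[12] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Annals of Applied Probability*, vol. 19, 2009.

[13] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

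[14] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. ICALP*, 1999.

[15] H. S. Witsenhausen, "Separation of estimation and control for discrete time systems," *Proc. IEEE*, vol. 59, 1971.

[16] D. P. Bertsekas and J. N. Tsitsiklis, "An analysis of stochastic shortest path problems," *Mathematics of Operations Research*, vol. 16, 1991.

[17] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*. Princeton University Press, 1956.

[18] S. Almagor, U. Boker and O. Kupferman, "What's decidable about weighted automata?" in *Proc. ATVA*, 2011.
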